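# Exact Conditions for Sound and Convergent Framers of Continuous-Time Either-Sided Lipschitz Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khajenejad and Yong constructed remainder-form decomposition functions for either-sided locally Lipschitz continuous (ELLC) vector fields, which need not be Lipschitz. We ask when the resulting continuous-time embedding systems can be trusted. The ELLC inequality attaches a direction to each component of the field. These directions form a matrix $K$, which we take to be fixed with nonzero diagonal. We prove that all ELLC systems with direction matrix $K$, known inputs allowed, have unique forward solutions and sound interval bounds if and only if $K$ has positive diagonal and Gauss–Seidel relaxation for $K$ converges in every update order. If $K$ is an H-matrix with positive diagonal, the width of the remainder-form bounds is moreover at most linear in the uncertainty on finite horizons. For every other $K$, there is a system for which no decomposition function makes this width tend to zero. Between the two conditions, finitely many redundant linear variables, computed from $K$ alone, restore convergence.

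## I. Introduction

A decomposition function turns a nonlinear system into an embedding system that propagates lower and upper bounds on the state. Such bounds should be *sound*, meaning that they contain every trajectory. They should also be *convergent*, meaning that their width vanishes with the uncertainty in the initial state and the disturbance. For Lipschitz data, both properties follow from Gronwall's inequality.

Khajenejad and Yong [1] extended the construction of decomposition functions to the larger class of ELLC systems, and showed that the error of one evaluation is at most linear in the width of the input interval. In continuous time, however, their framer property presupposes unique solutions, and their error bound does not control the growth of the width along the flow. Their construction accepts any directions with nonzero entries. We determine which directions give soundness and which give convergence.

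*Literature review.* Embedding systems and differential inequalities are usually studied under Lipschitz-type hypotheses [2]–[4]. The same holds for their refinements by redundant variables and polyhedral enclosures [5], [6]. Uniqueness without Lipschitz continuity is classical for one-sided Lipschitz fields [7], and has been studied for relay and piecewise affine systems [8], [9].

The closest work concerns the Skorokhod reflection problem. Dupuis and Ishii [10] derived Lipschitz dependence from the existence of a convex set with suitable normals, and [11] uses an analogue for discontinuous drifts. Krejčí and Vladimirov [12] gave a sufficient condition in terms of oblique projections, whose convergent products were characterized in [13]. Our Definition 4 is a polyhedral version of the Dupuis–Ishii set, and Lemma 1 adapts their argument. The purely matrix-theoretic part of Theorem 1 is close to [12], [13]. Building two solutions from a cascade of steps that accumulates at time zero is an idea used in Mandelbaum's counterexample; see [14]. The H-matrix condition is that of Chazan and Miranker for chaotic relaxation [15]. We know of no earlier necessary and sufficient condition for ELLC systems or their framers.

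*Contribution.* For the class of all ELLC systems with known inputs and a fixed direction matrix $K$ with nonzero diagonal, we obtain the following.

1) Uniqueness, Lipschitz dependence and soundness are each equivalent to positivity of the diagonal together with convergence of Gauss–Seidel in every order (Theorem 1). The main work is the necessity. It includes critical matrices, for which the iteration is bounded and the corresponding reflection problem can have unique solutions.

2) Convergence of interval framers throughout the class requires $K$ to be an H-matrix with positive diagonal. In that case the remainder-form functions of [1] already converge linearly (Theorem 2).

3) Under the condition in 1), a terminating lattice search yields redundant variables with which the bounds converge linearly (Theorem 3). For the purpose of convergence, this supplies a rule for choosing redundancy, a problem left open in [1].

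## II. Background and Problem Formulation

### A. Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix norm, $d(\cdot)$ for Euclidean diameter and $e_i$ for the standard basis vectors. The principal submatrix of $K$ on an index set $S$ is $K_S$, and $\mathbb R^S$ is regarded as a coordinate subspace of $\mathbb R^n$. The constant $C$ may change from line to line.

### B. Definitions and Preliminaries

Consider
$$\dot x_t=f(t,x_t,w_t),\qquad x_t\in\mathbb R^n,\quad w_t\in\mathcal W,\quad t\in[0,T],\tag{1}$$
where $\mathcal W\subset\mathbb R^{n_w}$ is a compact interval, $n_w=0$ is allowed, and the dependence on $t$ accounts for known inputs. A solution is an absolutely continuous function that satisfies (1) almost everywhere (a.e.).

**Definition 1 (ELLC Systems; cf. [1, Definition 8]).** Let $K\in\mathbb R^{n\times n}$ and $G\in\mathbb R^{n\times n_w}$ have rows $\kappa_i^\top$ and $g_i^\top$. System (1) is *$K$-ELLC*, with parameters $G$ and $\rho\ge0$, if for all $i,t,x,x'$ and all $w,w'\in\mathcal W$,
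$$\big(f_i(t,x,w)-f_i(t,x',w')\big)\big(\kappa_i^\top(x-x')+g_i^\top(w-w')\big)\le\rho\big(|x-x'|^2+|w-w'|^2\big).\tag{2}$$

In [1], this inequality is imposed locally and all entries of $K$ and $G$ are nonzero. Our positive results use (2) only at points of the trajectories and enclosures concerned, so they also apply inside any region where (2) holds. Our counterexamples satisfy (2) globally and have $n_w=0$.

**Definition 2 (Tubes and Framers).** Let $L$ have full column rank and rows $l_k^\top$. An *$L$-tube* is a family of nonempty sets $\mathcal X_t=\{x:\underline y_t\le Lx\le\overline y_t\}$, with $\underline y,\overline y$ absolutely continuous, such that for every $k$ and a.e. $t$,
$$\begin{aligned}
\dot{\overline y}_{k,t}&\ge\sup\{l_k^\top f(t,x,w):x\in\mathcal X_t,\ l_k^\top x=\overline y_{k,t},\ w\in\mathcal W\},\\
\dot{\underline y}_{k,t}&\le\inf\{l_k^\top f(t,x,w):x\in\mathcal X_t,\ l_k^\top x=\underline y_{k,t},\ w\in\mathcal W\}.
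\end{aligned}\tag{3}$$
The tube is:

- an *interval tube* if $L=I$;
- *$\beta$-accurate* if the faces in (3) are always nonempty and each inequality has slack at most $\beta\,d(\mathcal X_t\times\mathcal W)$;
- a *framer* if every solution that starts in $\mathcal X_0$ satisfies $x_t\in\mathcal X_t$ for all $t$.

A continuous-time decomposition function bounds $f_i$ on the two $i$-th faces of an interval. Hence every ordered solution $\underline x_t\le\overline x_t$ of every embedding system is an interval tube. The tight decomposition function of [3] gives $\beta=0$.

A remainder-form function of [1] differs from the value of $f_i$ at a vertex of the face by at most $\|\mathbf m\|_1d(\mathcal X_t\times\mathcal W)$, where $\mathbf m$ is its supporting vector. For fixed finite supporting vectors, its tubes are therefore $\beta$-accurate for some $\beta$. Optimizing over $\mathbf m$ only reduces the slack. Additional rows of $L$ represent redundant variables.

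**Definition 3 (Free Convergence and H-Matrices).** $K$ is *freely convergent* if $\kappa_{ii}>0$ for all $i$ and the Gauss–Seidel iterates
$$x_k=x_{k-1}+\frac{b_{i_k}-\kappa_{i_k}^\top x_{k-1}}{\kappa_{i_ki_k}}\,e_{i_k}$$
converge for every $b$, every $x_0$ and every index sequence $(i_k)$, whether or not it visits all indices. $K$ is an *H-matrix with positive diagonal* if some $v>0$ satisfies
$$\kappa_{ii}v_i>\sum_{j\ne i}|\kappa_{ij}|v_j\quad\text{for all }i.\tag{4}$$

**Definition 4 (Adapted Matrices).** A matrix $A$ of full column rank, with rows $a_k^\top$, is *adapted* to $K$ if
$$a_{ki}\ne0\ \text{ and }\ a_k^\top x=\|Ax\|_\infty=1\quad\Longrightarrow\quad a_{ki}\,\kappa_i^\top x>0 .$$

**Definition 5 (Lattice Orbit).** $\mathcal O(K)$ is the smallest subset of $\mathbb Z^n$ that contains $0$ and is closed under the moves $x\mapsto x+e_i$ when $\kappa_i^\top x\le0$, and $x\mapsto x-e_i$ when $\kappa_i^\top x\ge0$.

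We use two standard facts. First, a maximum or minimum of finitely many absolutely continuous functions is absolutely continuous, and its derivative agrees a.e. with that of each function attaining it. Second, if $r$ is absolutely continuous and $\dot r\le\lambda r$ a.e. on $\{r>\varepsilon\}$, with $\lambda,\varepsilon\ge0$, then
$$r(t)\le\exp(\lambda t)\max\{r(0),\varepsilon\}.\tag{5}$$

### C. Problem Statement

**Assumption 1.** The matrix $K$ is fixed and its diagonal entries are nonzero.

**Problem 1 (Soundness).** For which $K$ is every tube of every $K$-ELLC system a framer?

**Problem 2 (Convergence).** For which $K$ does the width of interval framers vanish with $d(\mathcal X_0\times\mathcal W)$ for every $K$-ELLC system? When it does not, can redundant variables make it vanish?

## III. Main Results

### A. Well-Posedness and Soundness

**Theorem 1 (Exact Condition for Soundness).** *Suppose Assumption 1 holds and fix $\alpha\in(0,1)$. The following are equivalent.*

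*(i) $K$ is freely convergent.*

*(ii) $\mathcal O(K)$ is finite.*

*(iii) Some matrix is adapted to $K$.*

*(iv) For each $G$ there is $C=C(K,G)$ such that any two solutions of any $K$-ELLC system with parameters $G,\rho$ satisfy*
$$|x_t-x_t'|\le C\exp(C\rho t)\Big(|x_0-x_0'|+\sup_{s\le t}|w_s-w_s'|\Big).$$

*(v) For every $L$, every $L$-tube of every $K$-ELLC system is a framer.*

*(vi) Every $K$-ELLC system $\dot x_t=f(x_t)+u_t$, with $f$ bounded and $\alpha$-Hölder and $u$ continuous, has at most one forward solution from each initial state.*

The proof rests on four lemmas. The first converts (2) into a Lipschitz-type bound on the faces of a polytope.

**Lemma 1 (Face Inequality).** *Let $A$ be adapted to $K$. There is $c=c(A,K,G)\ge1$ with the following property. If (2) holds, $r=\|A(x-x')\|_\infty=a_k^\top(x-x')>0$ and $c|w-w'|\le r$, then*
$$a_k^\top\big(f(t,x,w)-f(t,x',w')\big)\le c\rho r.$$

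*Proof.* By compactness there is $\delta=\delta(A,K)>0$ such that $\operatorname{sgn}(a_{ki})\,\kappa_i^\top(x-x')\ge\delta r$ whenever $a_{ki}\ne0$. For $c\ge2\max_i|g_i|/\delta$, the second factor on the left of (2) then has the sign of $a_{ki}$ and modulus at least $\delta r/2$. The right side is at most $C\rho r^2$, with $C=C(A)$. Thus
$$\operatorname{sgn}(a_{ki})\big(f_i(t,x,w)-f_i(t,x',w')\big)\le2C\rho r/\delta .$$
Multiply by $|a_{ki}|$, sum over $i$ and enlarge $c$. ∎

Multiplying the rows of $[K\ G]$ by positive numbers affects only the constants in Theorem 1. In Lemmas 2–4 we therefore take $\kappa_{ii}=1$ and set $P_i=I-e_i\kappa_i^\top$.

A *run* is a sequence $x_k=P_{i_k}x_{k-1}+\eta_ke_{i_k}$. It is *exact* if all the perturbations $\eta_k$ vanish. For a finite word $J$ of indices, $P_J$ maps the start of an exact run along $J$ to its end. We call $K$ *regular* if it is nonsingular and there is $M\ge1$ such that:

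- **(R1)** every run satisfies $|x_k|\le M(|x_0|+\max_{j\le k}|\eta_j|)$;
- **(R2)** for $0<\varepsilon\le1$, an exact run with $|x_0|\le1$ has at most $M(1+\ln\frac1\varepsilon)^n$ steps of length at least $\varepsilon$.

A word is *short* if some index is absent from it once its last letter is deleted. Subsequences of short words are short. A *round* is a short word that contains every index. Every finite word is a concatenation of rounds followed by a word that misses an index. Let $\mathcal R$ be the closure of $\{P_J:J\text{ is a round}\}$, and consider the property
$$\exists N:\quad\|R_N\cdots R_1\|\le\tfrac12\quad\text{for all }R_1,\dots,R_N\in\mathcal R.\tag{6}$$

**Lemma 2 (Regularity).**

*(a) Suppose all proper principal submatrices of $K$ are regular. Then runs along short words satisfy (R1), and satisfy (R2) with exponent $n-1$, for some $M$. In particular, $\mathcal R$ is compact. If (6) also holds, then $K$ is regular.*

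*(b) $K$ is regular if and only if it is freely convergent.*

*Proof.* (a) Let a run use only indices in a proper subset $S$. Put $y=K_S^{-1}(Kx_0)_S\in\mathbb R^S$. Each $P_i$ with $i\in S$ fixes $x_0-y$, so $x_k-(x_0-y)$ is a run of $K_S$ from $y$, and $|y|\le C|x_0|$. Both estimates follow. One further step changes only the constants.

Now assume (6). Vectors in $\ker K$ are fixed by every $P_i$, so $K$ is nonsingular. By linearity, a run through $N$ rounds from $x$ ends with norm at most $|x|/2+C\max|\eta_j|$. In between, its norm is at most $C(|x|+\max|\eta_j|)$. Summing a geometric series gives (R1).

An exact run with $|x_0|\le1$ has norm at most $C2^{-j/N}$ once $j$ rounds are complete. Its steps of length at least $\varepsilon$ therefore lie in the first $C(1+\ln\frac1\varepsilon)$ short words of its decomposition. Each of these words contains at most $C(1+\ln\frac1\varepsilon)^{n-1}$ such steps. This gives (R2).

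(b) If $K$ is regular, summing (R2) over $\varepsilon=2^{-j}$ shows that exact runs have finite length. Translation by $K^{-1}b$ gives free convergence.

Conversely, let $K$ be freely convergent. This property passes to principal submatrices, so by induction and (a) it suffices to prove (6). The limit of the cyclic iteration solves $Kx=b$ for each $b$, so $K$ is nonsingular.

We first show that the products $P_J$ are bounded, by a standard argument (cf. [16]). The vectors $x$ with $\sup_J|P_Jx|<\infty$ form an invariant subspace $V$, on which $|P_Jx|\le C|x|$. From any $x\notin V$, some exact run reaches an arbitrarily large norm. The last point of that run outside $V$ then also has arbitrarily large norm. Repeating from that point produces an unbounded infinite exact run, which is impossible. Hence $V=\mathbb R^n$, and $\|P_J\|\le D$ for some $D\ge1$ and all $J$. Products from $\mathcal R$ obey the same bound.

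Suppose (6) fails. Then there are arbitrarily long products from $\mathcal R$ whose initial segments all have norm at least $1/(2D)$. By compactness, there is an infinite sequence with $\|R_k\cdots R_1\|\ge1/(2D)$ for all $k$. Choose rounds $J_k$ with $\|P_{J_k}-R_k\|\le2^{-k}/(4D^3)$. Telescoping gives $\|P_{J_k}\cdots P_{J_1}\|\ge1/(4D)$ for all $k$. But every index recurs in $J_1J_2\cdots$, so every exact run along this sequence converges to a point of $\ker K=\{0\}$. This is a contradiction. ∎

When regularity fails, exact runs need not grow. We show that square-summable relative perturbations suffice to make a run emerge from the origin.

**Lemma 3 (A Run Emerging from Zero).** *If $K$ is not regular, then for every $q>0$ there are indices $i_m$ and nonzero vectors $\xi_0,\xi_1,\dots$, with $|\xi_m|\le Cm^{-q}$ for $m\ge1$, such that each move $\xi_m\to\xi_{m-1}$ is of one of two types:*

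- *a projection, $\xi_{m-1}=P_{i_m}\xi_m$, in which case we set $\theta_m=0$;*
- *a kick, $\xi_{m-1}=\xi_m+\theta_m|\xi_m|e_{i_m}$, where $\kappa_{i_m}^\top\xi_m=0$.*

*Moreover, $\sum_m\theta_m^2<\infty$.*

*Proof.* Runs of $K_S$ in $\mathbb R^S$ are runs of $K$. Passing to a minimal nonregular principal submatrix, we may assume that the estimates of Lemma 2(a) hold with a constant $M$ and that (6) fails.

*Step 1: a bounded backward chain.* Consider chains $y_{k-1}=R_ky_k$, $1\le k\le N$, with $R_k\in\mathcal R$ and $\max_{1\le k\le N}|y_k|=1$. They form a compact set, on which $|y_0|$ has a maximum $\gamma_N$.

Suppose $\gamma_N<1$. Then along any forward sequence generated by $\mathcal R$, the largest of $N$ consecutive norms drops by the factor $\gamma_N$ every $N$ steps. This would imply (6), so $\gamma_N\ge1$ for all $N$. Rescaling and a diagonal argument give an infinite chain with
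$$y_{k-1}=R_ky_k,\qquad M^{-k}\le|y_k|\le|y_0|=1 .$$
The lower bound holds because $\|R_k\|\le M$.

*Step 2: rounds of polynomial length.* Let $\varepsilon_k=|y_{k-1}|/k$, and choose a round $J$ with $|P_Jy_k-y_{k-1}|\le\varepsilon_k$. Follow $J$ from $y_k$, but skip any step whose length at the current state is less than $\varepsilon_k$, unless it is the last occurrence of its index. A skipped step is a step with a perturbation smaller than $\varepsilon_k$. By linearity and (R1), the retained letters form a round $J_k$ with
$$|P_{J_k}y_k-y_{k-1}|\le(M+1)\varepsilon_k .$$
All but at most $n$ steps of the exact run along $J_k$ have length at least $\varepsilon_k\ge M^{-k}/k$. By Lemma 2(a), $J_k$ has at most $Ck^{n-1}$ letters.

*Step 3: steering.* List the indices as $j_1,\dots,j_n$ in the order of their last occurrences in $J_k$. A perturbation $\eta$ at the last occurrence of $j_s$ shifts the end of the run by $\eta\zeta_s$, where $|\zeta_s|\le M$. Later steps change only the coordinates $j_{s+1},\dots,j_n$, so
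$$\zeta_s\in e_{j_s}+\operatorname{span}\{e_{j_{s+1}},\dots,e_{j_n}\}.$$
Up to a permutation of rows, $[\zeta_1\cdots\zeta_n]$ is thus unit triangular with bounded entries, and its inverse is bounded uniformly in $k$. Any shift $\Delta$ of the endpoint can therefore be produced by $n$ perturbations of size at most $C|\Delta|$.

*Step 4: rescaling.* Put $z_k=k^{-qn}y_k$. For $k\ge2$, Step 2 gives $|P_{J_k}z_k-z_{k-1}|\le C|z_{k-1}|/k$. By Step 3, there is a run along $J_k$ from $z_k$ to $z_{k-1}$ with at most $n$ nonzero perturbations, each of size at most $C|z_{k-1}|/k$. Split each perturbed step into a projection followed by a kick.

Let $\xi$ be any state of this run. Applying (R1) before and after $\xi$ gives
$$|\xi|\le Ck^{-qn},\qquad|z_{k-1}|\le M|\xi|+C|z_{k-1}|/k .$$
For all $k\ge k_0$, with $k_0$ large, we get $|\xi|\ge|z_{k-1}|/(2M)>0$. Each kick in round $k$ thus has $|\theta|\le C/k$.

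Concatenate these runs for $k\ge k_0$ and number the moves backward in time. Then $\sum\theta_m^2<\infty$. A move in round $k$ has number $m\le Ck^n$, so $|\xi_m|\le Cm^{-q}$. ∎

We now realize this run as the difference of two solutions. The key point is that (2), with a fixed $\rho$, permits a kick of relative size $\theta$ in time of order $\theta^2$.

**Lemma 4 (Realization).** *If $K$ is not regular, then statement (vi) of Theorem 1 fails.*

*Proof.* Apply Lemma 3 with $q>3/(1-\alpha)$. We use only the moves with $m\ge m_0$, where $m_0$ is large. The constants below do not depend on $m$ or $m_0$. Set
$$\tau_m=\theta_m^2+m^{-2},\qquad t_m=\sum_{j>m}\tau_j,\qquad T=t_{m_0-1},$$
and call $[t_m,t_{m-1}]$ *phase $m$*.

*Step 1: the first trajectory.* Fix $v$ with $\kappa_i^\top v\ne0$ for all $i$, and let $p_m=m^{-2}v$. Define a curve $p(t)$ on the line $\mathbb Rv$ as follows. In the first third of phase $m$, it moves from $(m+\frac12)^{-2}v$ to $p_m$. It rests there during the middle third, and then moves to $(m-\frac12)^{-2}v$. We take each motion to be $C^1$, with zero velocity at its ends and speed at most $Cm^{-3}/\tau_m\le C/m$. With $p(0)=0$, the curve is $C^1$ on $[0,T]$.

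For each $m$, writing $i=i_m$, we next construct a scalar function $\phi_m$ and a solution of
$$\dot\Delta=\big(\phi_m(p+\Delta)-\phi_m(p)\big)e_i,\qquad\Delta(t_m)=\xi_m,\quad\Delta(t_{m-1})=\xi_{m-1}.\tag{7}$$

*Step 2: projections.* Let $\delta=|\kappa_i^\top\xi_m|$ and $\lambda=3\delta^{1-\alpha}/((1-\alpha)\tau_m)$. Define
$$\phi_m(x)=-\lambda\operatorname{sgn}\big(\kappa_i^\top(x-p_m)\big)\min\{|\kappa_i^\top(x-p_m)|,\delta\}^\alpha .$$
Write $\Delta=P_i\xi_m+se_i$, so that $\kappa_i^\top\Delta=s$. The scalar equation for $s$ has a solution by Peano's theorem. Since $\phi_m$ is a nonincreasing function of $\kappa_i^\top x$, the modulus $|s|$ never increases. In the middle third, $\frac{d}{dt}|s|=-\lambda|s|^\alpha$, so $s$ reaches zero within time $\tau_m/3$. This gives (7).

*Step 3: kicks.* Choose $c_0\in(0,1]$ such that every unit vector in every hyperplane $\kappa_j^\perp$ is at distance at least $3c_0$ from $\mathbb Rv$. Fix two smooth functions:

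- $\omega:\mathbb R^n\to[0,1]$, equal to $1$ for $|y|\le c_0$ and to $0$ for $|y|\ge2c_0$;
- $\sigma:\mathbb R\to\mathbb R$, whose derivative takes values in $[0,1]$, has compact support and equals $1$ for $|s|\le2\max_j|\kappa_j|$.

With $\delta=|\xi_m|$ and a parameter $\nu\in[-c_0,c_0]$, define
$$\phi_m(x)=\frac{\delta}{\tau_m}\left[-\sigma\!\left(\frac{\kappa_i^\top(x-p_m)}{\delta}\right)+\nu\,\omega\!\left(\frac{x-p_m-\xi_m}{\delta}\right)\right].$$
Because $\xi_m\in\kappa_i^\perp$, the term with $\omega$ vanishes on $\mathbb Rv$. Writing $\Delta=\xi_m+\delta se_i$, the equation in (7) becomes
$$\tau_m\dot s=-b(t)s+\nu\,\omega\big((p-p_m)/\delta+se_i\big),\qquad s(t_m)=0,$$
where $b(t)\in[0,1]$ is a difference quotient of $\sigma$.

Variation of constants gives $|s|\le|\nu|\le c_0$, so $\omega=1$ throughout the middle third. For $\nu\ne0$, the same formula gives $s(t_{m-1})/\nu\ge\exp(-1)/3>1/9$. The endpoint depends continuously on $\nu$, and $9|\theta_m|\le c_0$ for large $m_0$. Hence some $\nu$ with $|\nu|\le9|\theta_m|$ gives $s(t_{m-1})=\theta_m$, which is (7).

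Wherever the term with $\omega$ has nonzero gradient, we have $\sigma'=1$. Completing the square therefore gives, at every point and for every $h\in\mathbb R^n$,
$$(\nabla\phi_m^\top h)(\kappa_i^\top h)=\frac{-\sigma'\cdot(\kappa_i^\top h)^2+\nu(\nabla\omega^\top h)(\kappa_i^\top h)}{\tau_m}\le\frac{\nu^2\sup|\nabla\omega|^2}{4\tau_m}|h|^2\le C|h|^2.\tag{8}$$

*Step 4: assembly.* Let $f=\sum_{m\ge m_0}\phi_me_{i_m}$. For both types of move, the supremum and the $\alpha$-Hölder seminorm of $\phi_m$ are at most $Cm^{2-q(1-\alpha)}$. This is summable, so $f$ is bounded and $\alpha$-Hölder.

Each $\phi_m$ is constant on either side of a slab $\{|\kappa_{i_m}^\top(x-p_m)|\le Cm^{-q}\}$. During phase $m$ we have $|\Delta|\le Cm^{-q}$, and for $j\ne m$,
$$|\kappa_{i_j}^\top(p(t)-p_j)|\ge C^{-1}\min\{j,m\}^{-3}.$$
Since $q>3$, two consequences follow for large $m_0$.

First, distinct slabs with the same index $i$ are disjoint. Thus (8) holds, with the same constant, for any finite sum of kick functions with that index. Integrating along segments and passing to the uniform limit gives (2) for their full sum. The projection functions contribute nonpositive terms to the left side of (2). Hence $f$ is $K$-ELLC.

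Second, during phase $m$, the points $p$ and $p+\Delta$ lie on the same side of every slab $j\ne m$. So (7) reads $\dot\Delta=f(p+\Delta)-f(p)$, and $\Delta(t)\to0$ as $t\downarrow0$. For the continuous input $u=\dot p-f(p)$, the curves $p$ and $p+\Delta$ are therefore distinct solutions from the origin. ∎

*Proof of Theorem 1.* **(i)⇒(ii).** Normalize $\kappa_{ii}=1$. Let $\mathcal C$ be the convex hull of all states of runs from $0$ with $|\eta_k|\le1$. It is bounded by Lemma 2(b), and it is invariant under the affine maps $x\mapsto P_ix\pm e_i$. If $x\in\mathcal C$ and $\kappa_i^\top x\le0$, then $x+e_i$ lies between $x$ and $P_ix+e_i$, and hence in $\mathcal C$. The other move is symmetric. Thus $\mathcal O(K)\subseteq\mathcal C\cap\mathbb Z^n$.

**(ii)⇒(iii).** The set $\mathcal O(K)$ is symmetric and contains every $\pm e_i$. Its convex hull is therefore $\{\|Ax\|_\infty\le1\}$, where $A$ has one row for each pair of opposite facets. Let $x\in\mathcal O(K)$, $a_k^\top x=1$ and $a_{ki}\ne0$. If $a_{ki}\kappa_i^\top x\le0$, then $x+\operatorname{sgn}(a_{ki})e_i$ belongs to $\mathcal O(K)$ but violates the $k$-th constraint. So $a_{ki}\kappa_i^\top x>0$ at the vertices of the facet, and by convexity on the whole facet.

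**(iii)⇒(iv).** Let $r(t)=\|A(x_t-x_t')\|_\infty$. Lemma 1 gives $\dot r\le c\rho r$ a.e. where $r>c\sup|w-w'|$. Now apply (5).

**(iii)⇒(v).** Write the tube as $\mathcal X_t=\{y:Ey\le b_t\}$, where $E$ stacks $L$ and $-L$. Let $x_t$ be a solution with $x_0\in\mathcal X_0$. By linear programming duality,
$$r(t):=\min_{y\in\mathcal X_t}\|A(x_t-y)\|_\infty=\max\{\pi^\top Ax_t-\mu^\top b_t:\ \|\pi\|_1\le1,\ \mu\ge0,\ A^\top\pi=E^\top\mu\}.$$
The dual polyhedron does not depend on $t$ and contains no line, so the maximum can be taken over its finitely many vertices.

Suppose $r(t)>0$, and take an optimal vertex $(\pi,\mu)$ and an optimal $y$. By complementary slackness, $\mu_k>0$ only if $y$ lies on the $k$-th face. Likewise, $\pi_k\ne0$ only if $\operatorname{sgn}(\pi_k)a_k^\top(x_t-y)=r$. Hence (3) and Lemma 1 give, for a.e. such $t$,
$$\dot r=\pi^\top A\dot x_t-\mu^\top\dot b_t\le\pi^\top A\big(f(t,x_t,w_t)-f(t,y,w_t)\big)\le c\rho r .$$
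Since $r(0)=0$, (5) gives $r\equiv0$.

**(iv)⇒(vi)** is immediate. **(v)⇒(vi)** holds because, without disturbances, each solution is itself an interval tube of width zero.

**(vi)⇒(i).** Suppose $\kappa_{ii}<0$ for some $i$. Put $s=\kappa_i^\top x/\kappa_{ii}$ and
$$f_i(x)=\operatorname{sgn}(s)\min\{|s|,1\}^\alpha,\qquad f_j=0\quad(j\ne i).\tag{9}$$
This field satisfies (2) with $\rho=0$, and $\dot s=f_i$ has several solutions from $0$. So the diagonal is positive. After normalization, Lemma 4 shows that $K$ is regular, and Lemma 2(b) gives (i). ∎

**Remark 1.** In Lemma 4, the pair $\underline x_t=\overline x_t=p(t)$ solves every embedding system, because decomposition functions agree with the vector field on the diagonal. This pair misses the trajectory $p+\Delta$. So the continuous-time framer property in [1, Proposition 3] needs a further hypothesis for ELLC systems. Among hypotheses on $K$ alone, free convergence is the weakest that covers all ordered embedding solutions.

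### B. Convergence of Interval Framers

Under the conditions of Theorem 1, the true reachable set shrinks linearly with the uncertainty. Interval tubes need more.

**Theorem 2 (Exact Condition for Convergence).** *Suppose Assumption 1 holds.*

*(a) Let $K$ be an H-matrix with positive diagonal. Then every $\beta$-accurate interval tube of every $K$-ELLC system is a framer and satisfies*
$$d(\mathcal X_t)\le C\exp\big(C(\rho+\beta)t\big)\,d(\mathcal X_0\times\mathcal W),\qquad C=C(K,G).\tag{10}$$

*(b) For every other $K$, there is a continuous autonomous $K$-ELLC system with $f(0)=0$ and no disturbance that has the following property. Every interval tube with $0$ in the interior of $\mathcal X_0$ satisfies $d(\mathcal X_t)\ge t^2/2$ for $0\le t\le\min\{T,2\}$.*

Part (b) applies to every decomposition function, including the tight one, however small $\mathcal X_0$ is. We need one lemma for each part.

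**Lemma 5 (Width Estimate).** *Let $A$ be adapted to $K$, and let $L$ contain the rows of $A$. Then every $\beta$-accurate $L$-tube of a $K$-ELLC system satisfies (10), with $C=C(A,K,G)$.*

*Proof.* Let $r(t)$ be the largest value of $\overline y_{k,t}-\underline y_{k,t}$ over the rows that come from $A$. Then $d(\mathcal X_t)\le Cr(t)$. Since the faces are nonempty, also $r(0)\le Cd(\mathcal X_0)$.

Suppose $r>c\,d(\mathcal W)$, with $c$ from Lemma 1, and let row $k$ attain the maximum. Any $x$ on the upper face and $x'$ on the lower face satisfy $a_k^\top(x-x')=\|A(x-x')\|_\infty=r$. By Lemma 1, the supremum in (3) exceeds the infimum by at most $c\rho r$. Hence, a.e. on this set of times,
$$\dot r\le c\rho r+2\beta\,d(\mathcal X_t\times\mathcal W)\le C(\rho+\beta)r .$$
Now apply (5). ∎

The next lemma uses the Hopf–Lax formula to show how little (2) constrains a function along $\kappa_i^\perp$.

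**Lemma 6 (Arbitrary Traces).** *Let $\kappa\ne0$. Every bounded, uniformly continuous $\psi:\kappa^\perp\to\mathbb R$ has a continuous extension $\phi$ to $\mathbb R^n$ such that $(\phi(x)-\phi(x'))\,\kappa^\top(x-x')\le|x-x'|^2$ for all $x,x'$.*

*Proof.* For $\kappa^\top x>\kappa^\top x'$, put $\Gamma(x,x')=|x-x'|^2/\kappa^\top(x-x')$. The Cauchy–Schwarz inequality gives $\Gamma(x,x'')\le\Gamma(x,x')+\Gamma(x',x'')$, with equality when $x'$ lies on the segment from $x$ to $x''$. Off the hyperplane, define
$$\phi(x)=\begin{cases}\inf_{y\in\kappa^\perp}\,[\psi(y)+\Gamma(x,y)],&\kappa^\top x>0,\\[2pt] \sup_{y\in\kappa^\perp}\,[\psi(y)-\Gamma(y,x)],&\kappa^\top x<0.\end{cases}$$

We need $\phi(x)\le\phi(x')+\Gamma(x,x')$ whenever $\kappa^\top x>\kappa^\top x'$. This holds by definition if one point is on the hyperplane. It follows from the triangle inequality for $\Gamma$ if both points are on the same side. If they are on opposite sides, split the segment where it meets the hyperplane.

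Near a point off the hyperplane, the optimization can be restricted to a compact set, so $\phi$ is continuous there. As $\kappa^\top x\to0$, comparison with the orthogonal projection of $x$ shows that only points with $|x-y|^2\le C|\kappa^\top x|$ matter. Since the cost of that projection tends to zero, uniform continuity of $\psi$ gives continuity on the hyperplane. ∎

*Proof of Theorem 2.* (a) By (4), $A=\operatorname{diag}(1/v_i)$ is adapted to $K$. Rescaling rows turns an interval tube into an $A$-tube and changes $\beta$ by at most a constant factor. Theorem 1 and Lemma 5 apply.

(b) We first find $v\ge0$ with $\max_iv_i=1$, and a continuous $K$-ELLC field with $f(0)=0$, that have two properties. If $v_j=0$, then $f_j=0$. If $v_i>0$, then some $x^i\in[-v,v]$ satisfies
$$x^i_i=v_i,\qquad f_i(\pm rx^i)=\pm\min\{rv_i,1\}^{1/2}\quad\text{for all }r>0.\tag{11}$$

If some $\kappa_{ii}<0$, take $v=x^i=e_i$ and the field (9) with $\alpha=\frac12$.

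Otherwise, normalize $\kappa_{ii}=1$ and let $Q$ be the entrywise absolute value of $I-K$. Its spectral radius is at least $1$, since otherwise $(I-Q)^{-1}\mathbf 1$ would satisfy (4). The Perron–Frobenius theorem gives $v\ge0$ with $\max_iv_i=1$ and $Qv\ge v$.

Let $v_i>0$. On the face $x_i=v_i$ of $[-v,v]$, the function $\kappa_i^\top x$ has minimum $v_i-(Qv)_i\le0$ and is positive at $v_ie_i$. So it vanishes at some point $x^i$ of that face. Let $f_i$ be the extension, given by Lemma 6, of $\operatorname{sgn}(x_i)\min\{|x_i|,1\}^{1/2}$ from $\kappa_i^\perp$. Then (11) holds.

Now let $[\underline x_t,\overline x_t]$ be an interval tube with $0$ in its interior at time $0$, and set
$$r(t)=\min_{i:\,v_i>0}\ \min\{\overline x_{i,t},-\underline x_{i,t}\}/v_i .$$
Then $r(0)>0$. By (3), the coordinate intervals with $v_j=0$ cannot shrink. Hence $\mathcal X_t\supseteq r[-v,v]$ while $r>0$, and a face that attains the minimum contains $rx^i$ or $-rx^i$. By (3) and (11), a.e.,
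$$\dot r\ge\min\{rv_i,1\}^{1/2}/v_i\ge\min\{r,1\}^{1/2}.$$
So $r$ stays positive, $r(t)\ge t^2/4$ for $t\le2$, and $d(\mathcal X_t)\ge2r(t)$. ∎

### C. Restoring Convergence with Redundant Variables

The proof of Theorem 1 gives a procedure for choosing redundant variables. Start from $\{0\}$ and apply the moves of Definition 5 until no new point appears. Write the convex hull of the result as $\{\|Ax\|_\infty\le1\}$, and use the variables $Ax$. The procedure needs only $K$, and it terminates exactly when $K$ is freely convergent.

**Theorem 3 (Finite Redundancy Suffices).** *Suppose Assumption 1 holds. If $K$ is freely convergent and $A$ is the matrix just constructed, then the following hold for every $K$-ELLC system.*

*(a) If $L$ contains the rows of $A$, every $\beta$-accurate $L$-tube is a framer and satisfies (10).*

*(b) Let $\hat x_t$ be any solution, let $c$ be as in Lemma 1, and let $r_0>0$ satisfy $r_0\ge c\,d(\mathcal W)$. Then $\mathcal X_t=\{x:\|A(x-\hat x_t)\|_\infty\le r_0\exp(c\rho t)\}$ is an $A$-tube and a framer.*

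*If $K$ is not freely convergent, some $K$-ELLC system without disturbances has a reachable set of positive diameter from a single initial state. No sound enclosure of that system can converge.*

*Proof.* Part (a) follows from Theorem 1 and Lemma 5. For (b), put $r=r_0\exp(c\rho t)$, $\overline y=A\hat x+r\mathbf 1$ and $\underline y=A\hat x-r\mathbf 1$. For $x$ on the $k$-th upper face and $w\in\mathcal W$, Lemma 1 gives
$$a_k^\top f(t,x,w)\le a_k^\top\dot{\hat x}_t+c\rho r=\dot{\overline y}_{k,t}.$$
The lower faces are symmetric, and the framer property follows from Theorem 1. The last assertion is the failure of statement (vi) in that theorem. ∎

## IV. Comparison with Existing Conditions

### A. Planar and Symmetric Direction Matrices

**Corollary 1.** *Let $K$ have positive diagonal.*

*(a) If $n=2$, free convergence and (4) are both equivalent to $|\kappa_{12}\kappa_{21}|<\kappa_{11}\kappa_{22}$.*

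*(b) If $K$ is symmetric, it is freely convergent if and only if it is positive definite.*

*Proof.* (a) For $b=0$, a cyclic sweep multiplies $x_2$ by $\kappa_{12}\kappa_{21}/(\kappa_{11}\kappa_{22})$. Under free convergence the cyclic iterates tend to $0$, which gives the inequality. The inequality implies (4), and (4) gives an adapted matrix.

(b) If $K$ is positive definite, the difference $\Delta$ of two solutions in Theorem 1(vi) satisfies $\frac{d}{dt}\Delta^\top K\Delta\le2n\rho|\Delta|^2$. So (vi) holds. Conversely, exact steps do not increase $x^\top Kx$, and cyclic exact runs tend to $0$. Hence $K$ is positive semidefinite, and it is nonsingular. ∎

The matrix statement in (b) is a variant of the classical Ostrowski–Reich theorem. The next example shows that the conditions of Theorems 1 and 2 already differ for $n=3$.

**Example 1 (Sound but Not Convergent).** Let $n=3$, with $\kappa_{ii}=1$ and $\kappa_{ij}=\frac23$ for $i\ne j$. This matrix is positive definite but is not an H-matrix. The system $\dot x_i=-(\kappa_i^\top x)^{1/3}$ is $K$-ELLC with $\rho=0$, and $x^\top Kx$ never increases along its trajectories.

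Take an interval tube that initially contains a neighborhood of $0$, and let $[-r,r]^3$ be the largest centered cube inside it. Evaluating (3) at $\pm(r,-r,-r)$ and their permutations gives $\dot r\ge(r/3)^{1/3}$. Hence $r(1)>0.3$, however small the initial interval is.

Three redundant variables $x_i+x_j$ remove this growth. Consider the polytope given by $|x_i|\le1$ and $|x_i+x_j|\le\frac54$ for $i\ne j$. On the face $x_1=1$ we have $\kappa_1^\top x\ge\frac16$. On the face $x_1+x_2=\frac54$ we have $\kappa_1^\top x,\ \kappa_2^\top x\ge\frac14$. By symmetry, its normalized constraint matrix is adapted. By Lemma 1, every positive multiple of this polytope is a time-invariant tube.

### B. Monotone Feedback and Reflection Problems

**Example 2 (A Critical Matrix).** Let
$$K=\begin{bmatrix}1&1\\-1&1\end{bmatrix}.$$
Its principal minors are positive and its symmetric part is the identity. The Skorokhod problem in the quadrant with this reflection matrix has unique solutions, by a result of Mandelbaum reported in [14, Section 1].

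Uniqueness also holds for every system $\dot x_i=-\varphi_i(\kappa_i^\top x)+h_i(t,x)$ with $\varphi_i$ continuous and nondecreasing and $h$ Lipschitz in $x$. Indeed, let $\Delta$ be the difference of two solutions. If $|\Delta_i|=\|\Delta\|_\infty$, then $\Delta_i\,\kappa_i^\top\Delta\ge0$, so the terms $\varphi_i$ cannot increase $\|\Delta\|_\infty$.

Nevertheless, Corollary 1(a) and Theorem 1 give a Hölder continuous $K$-ELLC system with a continuous input and two solutions from the origin. The threshold for ELLC systems therefore differs from those of both neighboring problems. The difference comes from the kicks in Lemma 4, which use the freedom that (2) leaves along $\kappa_i^\perp$.

## V. Conclusion and Future Work

For continuous-time ELLC systems with known inputs and a fixed direction matrix with nonzero diagonal, we found the exact conditions under which interval bounds are sound and convergent throughout the class. Both require a positive diagonal. Soundness then corresponds to convergence of Gauss–Seidel in every order, and convergence of the width corresponds to the H-matrix condition. Finitely many redundant linear variables close the gap between the two.

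Two questions remain open. The counterexample in Lemma 4 uses an input, so for autonomous systems we have proved only that free convergence is sufficient for uniqueness. Also, the lattice search certifies free convergence but does not terminate when it fails, and we give no bound on its cost or on the least number of redundant variables.

## References

[1] M. Khajenejad and S. Z. Yong, "Tight remainder-form decomposition functions with applications to constrained reachability and interval observer design," arXiv:2103.08638, 2021.

[2] S. Coogan, "Mixed monotonicity for reachability and safety in dynamical systems," in *Proc. IEEE Conf. Decision and Control*, 2020.

[3] M. Abate, M. Dutreix, and S. Coogan, "Tight decomposition functions for continuous-time mixed-monotone systems with disturbances," *IEEE Control Syst. Lett.*, vol. 5, 2021.

[4] J. K. Scott and P. I. Barton, "Bounds on the reachable sets of nonlinear control systems," *Automatica*, vol. 49, 2013.

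[5] K. Shen and J. K. Scott, "Rapid and accurate reachability analysis for nonlinear dynamic systems by exploiting model redundancy," *Comput. Chem. Eng.*, vol. 106, 2017.

[6] S. M. Harwood and P. I. Barton, "Efficient polyhedral enclosures for the reachable set of nonlinear control systems," *Math. Control Signals Syst.*, vol. 28, 2016.

[7] J. Cortés, "Discontinuous dynamical systems," *IEEE Control Syst. Mag.*, vol. 28, 2008.

[8] A. Y. Pogromsky, W. P. M. H. Heemels, and H. Nijmeijer, "On solution concepts and well-posedness of linear relay systems," *Automatica*, vol. 39, 2003.

[9] L. Q. Thuan and M. K. Camlibel, "On the existence, uniqueness and nature of Carathéodory and Filippov solutions for bimodal piecewise affine dynamical systems," arXiv:1204.4874, 2012.

[10] P. Dupuis and H. Ishii, "On Lipschitz continuity of the solution mapping to the Skorokhod problem, with applications," *Stochastics Stochastics Rep.*, vol. 35, 1991.

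[11] R. Atar, A. Budhiraja, and K. Ramanan, "Deterministic and stochastic differential inclusions with multiple surfaces of discontinuity," *Probab. Theory Relat. Fields*, vol. 142, 2008.

[12] P. Krejčí and A. Vladimirov, "Lipschitz continuity of polyhedral Skorokhod maps," *Z. Anal. Anwend.*, vol. 20, 2001.

[13] A. Vladimirov, L. Elsner, and W.-J. Beyn, "Stability and paracontractivity of discrete linear inclusions," *Linear Algebra Appl.*, vol. 312, 2000.

[14] R. F. Bass and K. Burdzy, "Uniqueness for the Skorokhod problem in an orthant: critical cases," arXiv:2407.05140, 2024.

[15] D. Chazan and W. Miranker, "Chaotic relaxation," *Linear Algebra Appl.*, vol. 2, 1969.

[16] M. A. Berger and Y. Wang, "Bounded semigroups of matrices," *Linear Algebra Appl.*, vol. 166, 1992.
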